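# One Inequality per Agent Certifies Connectedness under Uncertain Weight Losses with Order-Optimal Conservatism

Claude

*Autonomous unpublished manuscript*

*Abstract*— Robust formation control needs a network that stays connected for every value of its uncertain parameters. Checking this is NP-hard, and general-purpose relaxations have guarantees that deteriorate polynomially with the problem size. This paper considers undirected networks of $N$ agents with a connected nominal graph and uncertain weight losses. It is shown that the robust matrix inequality expressing connectedness can be replaced by $N$ scalar inequalities, linear in the losses, which underestimate the robustness margin by a factor of at most $2\ln N$. Their coefficients come from one problem of Linear Matrix Inequalities (LMIs) involving only the nominal network, and the factor does not depend on the number of parameters or on the shape of their range. The order is optimal: for each fixed $p$, there are networks on which any $N^p$ fixed linear inequalities lose a factor $\Omega(\log N)$. The guarantee extends to two-sided uncertainties in which losses need not be accompanied by gains, and a sign restriction is shown to be unavoidable. Two examples illustrate the test.

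## I. INTRODUCTION

Consensus, flocking and formation control all rest on the connectedness of a communication graph [1]. In practice, link weights depend on quantities that are known only to lie in some range. Han and Panagou [2], following [3], model the weights as polynomials of a parameter vector in a semialgebraic set. Their multi-task formation design starts by certifying connectedness for all parameter values, using sums of squares (SOS) of matrix polynomials. They give no bound on the conservatism of a certificate of a given size. This leaves a basic question: how cheaply, and how accurately, can the connectedness of a large uncertain network be checked?

Existing answers fall into two groups. The first treats connectedness as a general *robust LMI*. Matrix SOS relaxations are asymptotically exact [4], but known degree bounds grow with the number $r$ of parameters [5]. The classical relaxations of polynomial size are tight within a factor of order $\sqrt{\min\{r,N\}}$ for an ellipsoid [6], and of the order of the square root of the perturbation rank for a box [7]. The second group uses *effective resistances*. These give the exact margin for one uncertain link [8], while the exact condition for several negative links is again a matrix inequality [9]. Adding up the single-link conditions gives a scalar test, but it can lose a factor $N-1$.

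Two results from graph theory are closer to the present work. Räcke [10] showed that polynomially many linear inequalities decide, within a factor $O(\log N)$, whether a demand can be routed in a given network. His theorem concerns cuts and flows, and does not control the semidefinite order between Laplacians. Schild, Rao and Srivastava [11] bounded by $O(\log^2N)$ the norm of the entrywise absolute value of the transfer-current matrix, and Gurel-Gurevich, Nachmias and Sachdeva [12] improved this to $O(\log N)$. This localization bound is a statement about the nominal weights alone. The heat-kernel and entropy calculation used below is adapted from [12]. The passage from an average bound to a uniform one by duality follows [10] and [13].

The contributions of this paper are the following:

- For every connected undirected nominal network, $N$ linear functionals are constructed whose maximum approximates the spectral effect of *every* vector of weight losses within a factor $2\ln N$. This is a counterpart of Räcke's theorem for the semidefinite order (Section III.A).
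- For any uncertainty in which losses need not be accompanied by gains, the robustness margin is thereby obtained within $2\ln N$ from $N$ scalar maximizations. For affine losses on a polytope, a matrix SOS certificate of degree two achieves the same factor (Section III.B).
- No polynomial number of fixed linear inequalities achieves $o(\log N)$ on all networks. Without a sign restriction, such inequalities lose a factor $\Omega(N/\log N)$ on the complete graph (Section III.C).

## II. PRELIMINARIES

Notations: for symmetric matrices, $A\ge0$ ($A>0$) means positive semidefinite (definite), and $\langle A,B\rangle=\operatorname{trace}(AB)$. For vectors, inequalities and the positive part $v_+$ are entrywise. $1_N$: vector of ones; $I$: identity matrix; $\|\cdot\|$: Euclidean norm; $\mathbb E$: expectation. For $x\in\mathbb R^N$, we write $\hat x=(x_i-x_N)_{i<N}\in\mathbb R^{N-1}$. A matrix polynomial is SOS if it has the form $\sum_lF_l(\theta)^TF_l(\theta)$.

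### A. Model Formulation

Consider $N\ge2$ agents and a set $\mathcal E$ of undirected links. Orient each link $e=\{i,j\}$ arbitrarily, and define $\bar b_e\in\mathbb R^N$ and $b_e\in\mathbb R^{N-1}$ by $\bar b_e^Tx=b_e^T\hat x=x_i-x_j$. The Laplacian and the reduced Laplacian of a weight vector $w\in\mathbb R^{\mathcal E}$ are

$$L(w)=\sum_{e}w_e\bar b_e\bar b_e^T,\qquad \widehat L(w)=\sum_ew_eb_eb_e^T,\tag{1}$$

so that $x^TL(w)x=\hat x^T\widehat L(w)\hat x$. The network is called *connected* if $\widehat L(w)>0$. For $w\ge0$ this is ordinary connectedness. For weights of both signs it is the property certified in [2, Lemma 2].

As in [2], the weights depend on an uncertain vector $\theta$:

$$G(\theta)=g-\delta(\theta),\qquad \theta\in\Omega=\{\theta\in\mathbb R^r: s_l(\theta)\ge0,\ l=1,\dots,\ell\}.\tag{2}$$

Here $g$ is the nominal weight vector, $\delta$ and the $s_l$ are polynomial, and $\Omega$ is nonempty and compact. A positive entry of $\delta$ is a *loss* and a negative one is a *gain*. A loss may exceed the nominal weight.

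### B. Problem Formulation

Two assumptions are used:

- Assumption 1: $g\ge0$ and $L_0:=\widehat L(g)>0$.
- Assumption 2: For every $\theta\in\Omega$ there is $\theta'\in\Omega$ with $\delta(\theta')\ge\delta(\theta)_+$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated. It holds for pure losses, however they are correlated. It also holds when $\delta$ ranges over any set that is closed under setting entries to zero, such as a weighted $l_p$ ball.

For $\delta\in\mathbb R^{\mathcal E}$, define

$$\mu(\delta)=\max_{x\ne0}\frac{x^T\widehat L(\delta)x}{x^TL_0x},\qquad \mu^*=\max_{\theta\in\Omega}\mu(\delta(\theta)).\tag{3}$$

For $\kappa>0$, the weights $g-\kappa\delta(\theta)$ are connected for all $\theta\in\Omega$ if and only if $\kappa\mu^*<1$. Thus $1/\mu^*$ is the *robustness margin* when $\mu^*>0$.

*Remark 1:* Deciding whether $\mu^*\ge1$ is NP-hard under both assumptions. Take unit nominal weights, $\delta(\theta)=\theta$, and $\Omega=\{\theta\ge0:\sum_{e\ni i}\theta_e\le1\ \forall i\}$. Some $\theta$ disconnects the network exactly when the graph has a cut whose links form a matching, and this property is NP-complete [14]. □

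Vectors $c_1,\dots,c_M\in\mathbb R^{\mathcal E}$ are said to form a *test of size $M$ and conservatism $\alpha$* if

$$\mu(h)\le\max_{j}c_j^Th\le\alpha\,\mu(h)\qquad\text{for all }h\ge0.\tag{4}$$

A test is chosen from $(\mathcal E,g)$ alone, before the uncertainty is specified.

*Problem 1:* Determine the order of the smallest conservatism that tests of polynomial size can guarantee on all networks of $N$ agents, and construct a test attaining it. □

## III. MAIN RESULTS

This section shows that the answer to Problem 1 is $\Theta(\log N)$. The test is constructed first, then applied to the model (2), and finally proved to be of optimal order.

### A. A Test with One Inequality per Agent

Let $Y_{ef}=b_e^TL_0^{-1}b_f$. Given symmetric matrices $X_1,\dots,X_N$ of order $N-1$, define $c_i\in\mathbb R^{\mathcal E}$ and scalars $a_{ef}$ by

$$c_{i,f}=b_f^TX_ib_f,\qquad a_{ef}=\tfrac12(c_{i,f}+c_{j,f})\quad\text{for }e=\{i,j\}.\tag{5}$$

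The family $(X_i)$ is called *admissible* if

$$X_i\ge0\quad\forall i,\qquad A_{ef}:=\begin{pmatrix}a_{ef}&Y_{ef}\\ Y_{ef}&a_{fe}\end{pmatrix}\ge0\quad\forall e,f\in\mathcal E.\tag{6}$$

The test is obtained from the LMI problem

$$\gamma^*=\min_{\gamma,\,X_i}\ \gamma\qquad\text{s.t. (6) holds and }\langle L_0,X_i\rangle\le\gamma\ \ \forall i.\tag{7}$$

Its size is polynomial in $N$, and it does not involve $\theta$. The first lemma shows that every feasible point gives a test. It is an algebraic form of the Schur test for operator norms.

*Lemma 1:* If $(\gamma,X_1,\dots,X_N)$ is feasible for (7), then $c_1,\dots,c_N$ form a test of conservatism $\gamma$.

*Proof:* Put $S_{ef}=[\,b_e\ \ {-b_f}\,]A_{ef}[\,b_e\ \ {-b_f}\,]^T\ge0$. For $h\in\mathbb R^{\mathcal E}$ and $\eta>0$, let $F=\eta L_0-\widehat L(h)$. We claim that

$$\eta F=FL_0^{-1}F+\sum_{e=\{i,j\}}h_e\Big(\eta-\frac{c_i^Th+c_j^Th}{2}\Big)b_eb_e^T+\frac12\sum_{e,f}h_eh_fS_{ef}.\tag{8}$$

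To see this, let
$$B=\sum_{e,f}h_eh_fa_{ef}b_eb_e^T,\qquad C=\sum_{e,f}h_eh_fY_{ef}b_eb_f^T=\widehat L(h)L_0^{-1}\widehat L(h).$$
The three terms on the right of (8) equal $\eta^2L_0-2\eta\widehat L(h)+C$, $\ \eta\widehat L(h)-B$, and $B-C$. Their sum is $\eta F$.

Now let $h\ge0$ and $\eta>\max_ic_i^Th$. Every term on the right of (8) is positive semidefinite, so $F\ge0$ and $\mu(h)\le\eta$. This gives the left inequality in (4). The right one follows from
$$c_i^Th=\langle\widehat L(h),X_i\rangle\le\mu(h)\langle L_0,X_i\rangle\le\gamma\mu(h).\qquad\square$$

The next lemma produces admissible families whose cost is small on average over the agents.

*Lemma 2:* For every $m\in\mathbb R^N$ with positive entries summing to one, there is an admissible family with
$$\sum_im_i\langle L_0,X_i\rangle\le2\ln N.$$

*Proof:* Let $L=L(g)$, $D=\operatorname{diag}(m)$ and $K(t)=e^{-tD^{-1}L}D^{-1}$. This matrix is symmetric and satisfies

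$$K(t)m=1_N,\qquad K(t)DK(t)=K(2t),\qquad D\dot K=-LK.\tag{9}$$

By Assumption 1, its entries are positive for $t>0$, and $K(t)\to1_N1_N^T$ exponentially. For each agent $w$, let $\phi_w(t)\in\mathbb R^N$ have entries $\sqrt{K_{iw}(t)}$. Define

$$X_i=8\int_0^\infty\sum_wm_wK_{iw}\,\hat\phi_w\hat\phi_w^T\,dt\ \ge0.\tag{10}$$

The integral converges because $K$ is bounded and $\hat\phi_w\to0$ exponentially.

We first check (6). Let $e=\{i,j\}$ and $f=\{i',j'\}$. By (9), the vector $x=\int_0^\infty K(t)\bar b_f\,dt$ satisfies $Lx=\bar b_f$, hence $L_0\hat x=b_f$. Therefore $Y_{ef}=\bar b_e^Tx$, and the second identity in (9) gives

$$Y_{ef}=2\int_0^\infty\sum_wm_w(K_{iw}-K_{jw})(K_{i'w}-K_{j'w})\,dt.$$

Factoring a difference of squares yields $|K_{iw}-K_{jw}|\le\sqrt{2(K_{iw}+K_{jw})}\,|b_e^T\hat\phi_w|$, and likewise for $f$. Pair the square root belonging to each link with the difference along the other link:

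$$|Y_{ef}|\le4\int_0^\infty\sum_wm_w\Big(\sqrt{K_{iw}+K_{jw}}\,|b_f^T\hat\phi_w|\Big)\Big(\sqrt{K_{i'w}+K_{j'w}}\,|b_e^T\hat\phi_w|\Big)dt.$$

By (5) and (10),
$$a_{ef}=4\int_0^\infty\sum_wm_w(K_{iw}+K_{jw})(b_f^T\hat\phi_w)^2\,dt.$$
The Cauchy–Schwarz inequality now gives $Y_{ef}^2\le a_{ef}a_{fe}$, so (6) holds.

It remains to bound the cost. Since $\sum_im_iK_{iw}=1$,

$$\sum_im_i\langle L_0,X_i\rangle=8\sum_wm_w\int_0^\infty\phi_w^TL\phi_w\,dt.\tag{11}$$

Consider the entropy $H_w(t)=\sum_im_iK_{iw}\ln K_{iw}$, with $0\ln0=0$. It is continuous on $[0,\infty)$, equals $\ln(1/m_w)$ at $t=0$, and tends to zero. For $t>0$, (9) gives

$$-\dot H_w=\sum_{e=\{i,j\}}g_e(K_{iw}-K_{jw})(\ln K_{iw}-\ln K_{jw})\ge4\,\phi_w^TL\phi_w.$$

The last step uses $(u-v)(\ln u-\ln v)\ge4(\sqrt u-\sqrt v)^2$, which is the Cauchy–Schwarz inequality for $\int_v^us^{-1/2}ds$. Integrating in time bounds (11) by $2\sum_wm_w\ln(1/m_w)\le2\ln N$. □

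*Theorem 1:* Under Assumption 1, the minimum in (7) is attained and $\gamma^*\le2\ln N$. Consequently, the nonnegative vectors $c_1,\dots,c_N$ obtained from an optimal solution satisfy

$$\mu(h)\le\max_{1\le i\le N}c_i^Th\le2\ln N\cdot\mu(h)\qquad\text{for all }h\ge0.\tag{12}$$

*Proof:* Let $\mathcal C$ be the set of $z\in\mathbb R^N$ for which some admissible family has $\langle L_0,X_i\rangle\le z_i$ for all $i$. This set is convex, lies in the nonnegative orthant, and is nonempty by Lemma 2. Since $L_0>0$, a bound on $z$ confines the $X_i$ to a compact set. Hence $\mathcal C$ is closed and the minimum in (7) is attained.

Suppose that $(2\ln N)1_N\notin\mathcal C$. Strict separation gives $m\ne0$ with
$$\inf_{z\in\mathcal C}m^Tz>(2\ln N)\,m^T1_N.$$
Increasing an entry of $z$ preserves membership in $\mathcal C$, so $m\ge0$, and we may assume $m^T1_N=1$. For small $\epsilon>0$, the positive probability vector $m'=(1-\epsilon)m+\epsilon1_N/N$ satisfies
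$$\inf_{z\in\mathcal C}m'^Tz\ge(1-\epsilon)\inf_{z\in\mathcal C}m^Tz>2\ln N.$$
This contradicts Lemma 2. Hence $\gamma^*\le2\ln N$, and (12) follows from Lemma 1. □

### B. Application to Parametric Uncertainties

With the vectors of Theorem 1, define

$$t^*=\max_{1\le i\le N}\ \max_{\theta\in\Omega}\ c_i^T\delta(\theta)_+.\tag{13}$$

*Theorem 2:* Let Assumption 1 hold.

1) For all $\theta\in\Omega$, $\widehat L(G(\theta))\ge(1-t^*)L_0$. In particular, $t^*<1$ certifies connectedness on $\Omega$.

2) If Assumption 2 also holds, the positive part in (13) can be omitted, and
$$\mu^*\le t^*\le\gamma^*\mu^*\le2\ln N\cdot\mu^*.\tag{14}$$

*Proof:* Since $\widehat L(\delta)\le\widehat L(\delta_+)$, (12) gives $\mu(\delta(\theta))\le\mu(\delta(\theta)_+)\le t^*$. This proves 1) and $\mu^*\le t^*$. For $\theta'$ as in Assumption 2, we have $\delta(\theta')\ge0$. Then $c_i\ge0$ and Lemma 1 give
$$c_i^T\delta(\theta)\le c_i^T\delta(\theta)_+\le c_i^T\delta(\theta')\le\gamma^*\mu(\delta(\theta'))\le\gamma^*\mu^*,$$
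which proves 2). □

Under Assumption 2, agent $i$ therefore only has to check that the scalar polynomial $c_i^T\delta(\theta)$ stays below one on $\Omega$. For affine $\delta$ and convex $\Omega$, this is the maximization of a linear function over a convex set.

The identity (8) also bounds the conservatism of low-degree matrix SOS certificates.

*Corollary 1:* Let $\delta$ and $s_1,\dots,s_\ell$ be affine, let $\delta\ge0$ on $\Omega$, and put $s_0=1$. If $2\ln N\cdot\mu^*<1$, then

$$\widehat L(G(\theta))-\epsilon I=R(\theta)+\sum_{0\le l\le l'\le\ell}s_l(\theta)s_{l'}(\theta)R_{ll'}\tag{15}$$

for some $\epsilon>0$, constant matrices $R_{ll'}\ge0$, and an SOS matrix $R$ of degree at most two.

*Proof:* By (14), we can choose $\eta\in(t^*,1)$. The affine functions $\delta_e$ and $\eta-c_i^T\delta$ are nonnegative on the nonempty polytope $\Omega$. By the Farkas lemma, they are nonnegative combinations of $s_0,\dots,s_\ell$. Substitute these combinations into (8) with $h=\delta(\theta)$, and take $R=FL_0^{-1}F/\eta$. Finally, $\widehat L(G(\theta))=F+(1-\eta)L_0$, and for small $\epsilon$ the matrix $(1-\eta)L_0-\epsilon I\ge0$ can be added to $R_{00}$. □

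Equation (15) is the certificate of [2, Lemma 3] with a constant multiplier $P$, once the redundant constraints $s_ls_{l'}\ge0$ are added to the description of $\Omega$.

*Remark 2:* The test also covers time-varying parameters, by a standard Lyapunov argument. Consider agents $\dot x_i=\rho_i$, $\dot\rho_i=u_i$ with desired displacements $\tau_i$, and any measurable $\theta(t)\in\Omega$. Put $y_i=x_i-\tau_i$ and $z_i=y_i+\rho_i$. If $t^*<1$, apply
$$u_i=-k_u\sum_{e=\{i,j\}\in\mathcal E}G_e(\theta(t))(z_i-z_j),\qquad k_u\ge\frac{2}{(1-t^*)\lambda_2(L(g))},$$
where $\lambda_2$ is the second smallest eigenvalue. Let $\tilde y,\tilde z$ be the deviations from the team averages, and $W=\|\tilde y\|^2+\|\tilde z\|^2$. Theorem 2 gives
$$\dot W=2\|\tilde z\|^2-2\|\tilde y\|^2-2k_u\tilde z^T(L(G(\theta))\otimes I)\tilde z\le-2W.$$
The formation is thus reached exponentially, and every inter-agent distance stays within $\sqrt{2W(0)}$ of its desired value. If this number is below the collision and sensing clearances of the desired formation, no collision occurs and no link leaves the sensing range. □

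### C. Optimality of the Logarithmic Factor

The lower bound uses a hub attached to a product of hypercubes with different link weights. The links from the hub to a random set of agents then fail. This set is chosen to support a slowly varying vector while being almost invisible to any prescribed list of inequalities.

Let $Q_d=\{-1,1\}^d$, and let $\Lambda_d$ be the Laplacian of the unweighted hypercube graph on $Q_d$. We use the logarithmic Sobolev inequality of Gross [15]: every unit vector $v\in\mathbb R^{Q_d}$ satisfies

$$\sum_yv_y^2\ln(2^dv_y^2)\le v^T\Lambda_dv.\tag{16}$$

Throughout this subsection, $\varepsilon=1/40$.

*Lemma 3:* Let $d$ be a positive multiple of 4, let $\xi_1,\dots,\xi_k$ be $k\ge1$ independent standard Gaussian vectors in $\mathbb R^d$, and let
$$A=\{y\in Q_d:|\xi_l^Ty|\le\varepsilon\sqrt d,\ l=1,\dots,k\}.$$
For every fixed matrix $Z\ge0$ indexed by $Q_d$, with probability at least $1-e^{-kd/4}$,

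$$\sum_{y\in A}Z_{yy}\le\frac18\operatorname{trace}Z+\frac{10}{d}\langle\Lambda_d+I,Z\rangle.\tag{17}$$

*Proof:* We may assume $\operatorname{trace}Z=1$, so that $\nu(y)=Z_{yy}$ is a probability measure. Put $s=d/4$ and $\omega=\frac{10}d\langle\Lambda_d+I,Z\rangle$.

For a subspace $U\subset\mathbb R^d$ of dimension at most $s$, let $P_U$ be the orthogonal projection onto $U$, and let $B_U=\{y\in Q_d:\|y-P_Uy\|<\sqrt d/2\}$. If $y$ is uniform on $Q_d$ and $\zeta$ is an independent standard Gaussian vector in $U$, then

$$\mathbb Ee^{\|P_Uy\|^2/4}=\mathbb Ee^{\zeta^Ty/\sqrt2}\le\mathbb Ee^{\|\zeta\|^2/4}=2^{\dim U/2}.\tag{18}$$

On $B_U$ we have $\|P_Uy\|^2>3d/4$. Hence $B_U$ has uniform measure at most $e^{-3d/16}2^{d/8}\le e^{-d/10}$.

Let $f$ equal $d/10$ on $B_U$ and zero elsewhere, so that $\mathbb Ee^{f(y)}\le2$. For a unit vector $v$, the Gibbs variational inequality and (16) give
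$$\frac d{10}\sum_{y\in B_U}v_y^2\le\sum_yv_y^2\ln(2^dv_y^2)+\ln\mathbb Ee^{f(y)}\le v^T(\Lambda_d+I)v.$$
Summing over a spectral decomposition of $Z$ yields $\nu(B_U)\le\omega$ for every such $U$.

Call a sequence $(y_1,\dots,y_s)$ in $Q_d$ *separated* if each term is at distance at least $\sqrt d/2$ from the span of the preceding terms. If (17) fails, then $\nu(A\setminus B_U)>1/8$ for every $U$ as above. Choosing the terms one at a time shows that the separated sequences with all terms in $A$ then have $\nu^{\otimes s}$-measure at least $8^{-s}$.

On the other hand, fix a separated sequence. Given $\xi_l^Ty_1,\dots,\xi_l^Ty_{j-1}$, the variable $\xi_l^Ty_j$ is Gaussian with standard deviation at least $\sqrt d/2$. Its conditional probability of lying in $[-\varepsilon\sqrt d,\varepsilon\sqrt d]$ is at most $4\varepsilon/\sqrt{2\pi}<1/(8e)$. So the whole sequence lies in $A$ with probability at most $(8e)^{-ks}$. By Markov's inequality, (17) fails with probability at most $8^s(8e)^{-ks}\le e^{-ks}$. □

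*Theorem 3:* There are absolute constants $c_0>0$ and $N_0$ with the following property. For all integers $p\ge1$ and $N\ge N_0$, there is a connected network of $N$ agents, with positive nominal weights on all links, on which every test of size $M\le N^p$ has conservatism
$$\alpha\ge\frac{c_0}{p}\ln N.$$

*Proof:* 1) *The network.* Let $d=4^J$ be the largest power of 4 with $2^{2d}\le N$. Then $N<2^{8d}$, and $J\ge1$ if $N_0\ge256$. Put
$$k=32p,\qquad d_i=2^{-i}d,\qquad k_i=2^ik,\qquad i=0,\dots,J-1.$$
Each $d_i$ is a multiple of 4. Let $\chi(t)=(1-|t|/\varepsilon)_+$, and let $q=\mathbb E\chi(\zeta)^2\in(0,1)$ for a standard normal $\zeta$. Set $\beta=q\varepsilon^2/(8k)<1$.

The set $\mathcal V=Q_{d_0}\times\dots\times Q_{d_{J-1}}$ has fewer than $2^{2d}$ elements, so it can be identified with a subset of $\{1,\dots,N-1\}$. Write its elements as $y=(y^0,\dots,y^{J-1})$. Join agent $N$ to every other agent with weight 1. Join two elements of $\mathcal V$ with weight $\beta4^{-i}$ if they differ in exactly one sign and this sign is in factor $i$. Then

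$$L_0=I+\beta\sum_i4^{-i}\Lambda^{(i)},\tag{19}$$

where $\Lambda^{(i)}$ is the unweighted Laplacian of the links of factor $i$.

Draw independent sets $A_i\subset Q_{d_i}$ as in Lemma 3, using $k_i$ Gaussian vectors $\xi_{il}$ for $A_i$. Let $A=A_0\times\dots\times A_{J-1}$. Let $h$ equal 1 on the links from agent $N$ to $A$, and 0 elsewhere. Then $\widehat L(h)$ is the diagonal matrix of the indicator of $A$.

2) *The test rarely detects $h$.* Fix a test $c_1,\dots,c_M$ of conservatism $\alpha$. The problem
$$\max\{c_j^Th':h'\ge0,\ \widehat L(h')\le L_0\}$$
is strictly feasible, and its value is at most $\alpha$ by (4). Semidefinite duality gives $Z_j\ge0$ with

$$\langle L_0,Z_j\rangle\le\alpha,\qquad c_j^Th'\le\langle\widehat L(h'),Z_j\rangle\quad\forall h'\ge0.\tag{20}$$

Fix $Z=Z_j$. Let $w_i$ be the sum of $Z_{yy}$ over those $y\in\mathcal V$ with $y^l\in A_l$ for all $l\ge i$. Thus $w_0=\langle\widehat L(h),Z\rangle$ and $w_J\le\operatorname{trace}Z$.

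Condition on $A_{i+1},\dots,A_{J-1}$. Fixing all factors other than $i$ gives a copy of $Q_{d_i}$. Let $Z'$ be the sum of the principal submatrices of $Z$ over the copies with $y^l\in A_l$ for all $l>i$. Then $Z'\ge0$ is independent of $A_i$, and
$$\operatorname{trace}Z'=w_{i+1},\qquad\sum_{y\in A_i}Z'_{yy}=w_i,\qquad\langle\Lambda_{d_i}+I,Z'\rangle\le\langle\Lambda^{(i)}+I,Z\rangle.$$
Since $k_id_i/4=8pd$, Lemma 3 shows that, except with probability at most $e^{-8pd}$,
$$w_i\le\frac{w_{i+1}}8+\frac{10\cdot2^i}{d}\langle\Lambda^{(i)}+I,Z\rangle.$$
If this holds for all $i$, then $8^{-J}\le1/d$ and (19) give
$$w_0\le\frac1d\operatorname{trace}Z+\frac{10}d\sum_i4^{-i}\langle\Lambda^{(i)}+I,Z\rangle\le\frac{15}{\beta d}\langle L_0,Z\rangle.$$
By (20) and a union bound over $i$ and $j$, the event

$$\max_jc_j^Th\le\frac{15\alpha}{\beta d}\tag{21}$$

fails with probability at most $J\,2^{8pd}e^{-8pd}\le e^{-pd}$.

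3) *The loss $h$ has a large effect.* Define
$$\psi_y=\prod_{i}\prod_{l=1}^{k_i}\chi\big(\xi_{il}^Ty^i/\sqrt{d_i}\big)\quad\text{for }y\in\mathcal V,$$
and set the remaining entries of $\psi\in\mathbb R^{N-1}$ to zero. The entries lie in $[0,1]$ and vanish outside $A$. For $y\in\mathcal V$ we have $\mathbb E\psi_y^2=q^{\bar k}$, where $\bar k=\sum_ik_i\le32p\sqrt d$.

Let $y,y'$ be adjacent in factor $i$. For each $l$, the corresponding arguments $\zeta,\zeta'$ of $\chi$ are standard normal with $\mathbb E(\zeta-\zeta')^2=4/d_i$. Since $\chi$ is $1/\varepsilon$-Lipschitz, the number $q'=\mathbb E\chi(\zeta)\chi(\zeta')\in[0,q]$ satisfies $q-q'\le2/(\varepsilon^2d_i)$. Hence
$$\mathbb E(\psi_y-\psi_{y'})^2=2q^{\bar k}\big(1-(q'/q)^{k_i}\big)\le\frac{4k_iq^{\bar k}}{q\varepsilon^2d_i}.$$
Factor $i$ has $|\mathcal V|d_i/2$ links, and $\sum_i4^{-i}k_i\le2k$. Therefore
$$\mathbb E\,\psi^T(L_0-I)\psi\le\frac{4\beta k}{q\varepsilon^2}|\mathcal V|q^{\bar k}=\tfrac12|\mathcal V|q^{\bar k}.$$

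Let $\Phi=\|\psi\|^2-\psi^T(L_0-I)\psi$. Then $\mathbb E\Phi\ge|\mathcal V|q^{\bar k}/2$, and always $\Phi\le|\mathcal V|$. The integral of $\Phi$ over the event (21) is thus at least $|\mathcal V|(q^{\bar k}/2-e^{-pd})$. This is positive for every $p\ge1$ once $d>32\sqrt d\ln(1/q)+\ln2$, which determines $N_0$.

Some outcome therefore satisfies both (21) and $\Phi>0$. For this outcome,
$$\psi^TL_0\psi<2\|\psi\|^2=2\psi^T\widehat L(h)\psi,$$
so $\mu(h)>1/2$. By (4) and (21), $\alpha>\beta d/30$. Since $\beta=q\varepsilon^2/(256p)$ and $d>\ln N/(8\ln2)$, the claim follows. □

The loss in this proof is a plain removal of links, so the lower bound does not depend on negative weights. The last result shows that the restriction $h\ge0$ in (4) cannot be dropped.

*Theorem 4:* Consider the complete graph with unit weights and even $N\ge4$. If the inequalities in (4) hold for all $h\in\mathbb R^{\mathcal E}$ with $\mu(h)\ge0$, then $\alpha\ge N/(8\ln(2M))$.

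*Proof:* The map $h\mapsto L(h)$ is a linear bijection onto the symmetric matrices with zero row sums. Hence $c_j^Th=\langle L(h),Z_j\rangle$ for such a matrix $Z_j$. Also, $N\mu(h)$ is the largest eigenvalue of $L(h)$ on $1_N^\perp$. Taking $L(h)=-vv^T$ with $v\perp1_N$ gives $\mu(h)=0$, so $Z_j\ge0$. Taking $h=g$ gives $\operatorname{trace}Z_j\le\alpha/N$.

Let $z=(y,-y)$ with $y$ uniform on $Q_{N/2}$. For a unit vector $v$, we have $v^Tz=v'^Ty$ with $\|v'\|^2\le2$. The calculation (18) for a line gives $\mathbb Ee^{(v^Tz)^2/8}\le\sqrt2$. By convexity and the spectral decomposition of $Z_j$,
$$\mathbb E\exp\big(Nz^TZ_jz/(8\alpha)\big)\le\sqrt2.$$
Summing over $j$, we find a $z$ with $\max_jz^TZ_jz\le8\alpha\ln(2M)/N$. The vector $h$ with $L(h)=zz^T$ has $\mu(h)=1$, so this maximum is at least 1. □

## IV. EXAMPLES

Both examples are worked out analytically.

### A. Example 1: A Failure Budget for Each Agent

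Consider the complete graph with unit weights, for which $|Y_{ef}|=|e\cap f|/N$. Let $v_i$ be the $i$-th coordinate vector of $\mathbb R^N$, and take $X_i=\frac2N\hat v_i\hat v_i^T$. Then $a_{ef}=|Y_{ef}|$, so the family is admissible, with $\gamma=2(N-1)/N$. The resulting test asks that each agent lose a total weight below $N/2$. This is essentially the degree bound of Anderson and Morley [16], so Theorem 1 can be seen as extending that bound to arbitrary nominal networks.

Suppose that $0\le\delta_e\le1$ and that each agent loses a total weight of at most $k$, for an integer $1\le k\le N/2$. The test returns $2k/N$. This equals $\mu^*$, as the failure of a complete bipartite graph $K_{k,k}$ shows. In contrast, the sum of the single-link conditions, $\sum_e\delta_eY_{ee}$, reaches $k\ge1$ and certifies nothing.

### B. Example 2: Ellipsoidal Uncertainty on an Arbitrary Graph

Let $\delta_e=\sigma_e\theta_e$ with $\|\theta\|\le1$, so that each link has its own parameter. Assumption 2 holds, and
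$$\mu^*=\max_{x\ne0}\frac{\big(\sum_e\sigma_e^2(b_e^Tx)^4\big)^{1/2}}{x^TL_0x}.$$
This nonconvex quantity is the square of a $2\to4$ operator norm, whose approximation for general matrices is studied in [17]. Theorem 2 gives the closed form
$$t^*=\max_i\Big(\sum_e\sigma_e^2c_{i,e}^2\Big)^{1/2},\qquad\mu^*\le t^*\le2\ln N\cdot\mu^*.$$
The general guarantee of [6] for the same problem is of order $\sqrt N$.

## V. CONCLUSION AND DISCUSSION

This paper determines, up to a constant factor, how accurately polynomially many linear inequalities can certify the connectedness of an undirected network under weight losses. One inequality per agent gives the robustness margin within $2\ln N$, simultaneously for all uncertainty sets satisfying Assumption 2. No polynomial number of fixed linear inequalities improves this order on all networks.

Several limitations remain. A network whose margin lies between 1 and $2\ln N$ is robustly connected but may fail the test. Theorem 3 concerns linear tests, and does not exclude better polynomial-time algorithms of other kinds. The coefficients in (7) are computed centrally, although each inequality can then be checked separately. The safety statement in Remark 2 holds only near the desired formation. Directed networks and a distributed computation of the coefficients are natural next questions.
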